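# ON THE LIPSCHITZ CONTINUITY OF ε-SUBDIFFERENTIAL MAPPINGS: A PROOF BY ONE AVERAGING STEP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Section 1 recalls ε-subgradients and the two elementary facts of convex analysis on which the proofs rest.

Section 2 gives a short proof of Nurminski's theorem: for a finite convex function on a Euclidean space and $0<\varepsilon\le\varepsilon'$, the ε-subdifferential is Lipschitz continuous on each compact set $K$, with constant $B_K/\varepsilon$. An ε-subgradient at one point is turned into an ε-subgradient at another by a single explicit average. The resulting bound is attained in an example.

Section 3 treats weighted sums of a convex-valued Lipschitz multifunction along a slowly moving sequence.

Section 4 recovers Nurminski's convergence theorems for the averaged ε-subgradient method. As in his work, the iterates are assumed bounded, and the steps are nonsummable and asymptotically negligible compared with the averaging weights.

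## 1. INTRODUCTION

Subgradient methods, which go back to the work of N.Z. Shor, Yu.M. Ermoliev and B.T. Polyak (see [1]), have to cope with a subdifferential that may jump under an arbitrarily small change of the point. The approximate subgradients of A. Brøndsted and R.T. Rockafellar [2] behave much better. E.A. Nurminski [3] showed that, for a positive tolerance, they form a locally Lipschitz multifunction, and he based a convergence theory for methods with averaged directions on this fact. Our purpose is to give a simpler proof of his Lipschitz theorem.

Throughout, $E$ is a finite-dimensional Euclidean space and $f:E\to\mathbb R$ is convex. For $\varepsilon\ge0$, the ε-subdifferential $\partial_\varepsilon f(x)$ consists of the vectors $g$ such that

$$f(u)-f(x)\ge\langle g,u-x\rangle-\varepsilon\qquad\text{for all }u\in E. \tag{1}$$

These sets increase with $\varepsilon$, and the smallest is the subdifferential $\partial f(x)=\partial_0f(x)$.

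We use only two results of convex analysis: a finite convex function on $E$ is continuous, and it has a subgradient at every point [4, Corollary 10.1.1 and Theorem 23.4]. The other references serve for credit and comparison.

## 2. LIPSCHITZ CONTINUITY OF THE ε-SUBDIFFERENTIAL

The distance between nonempty sets is measured by the Hausdorff metric

$$\Delta(A,B)=\max\Big\{\sup_{a\in A}\operatorname{dist}(a,B),\ \sup_{b\in B}\operatorname{dist}(b,A)\Big\}.$$

Continuity of $\partial_\varepsilon f$ in this metric, for $\varepsilon>0$, goes back to E. Asplund and R.T. Rockafellar [5]. There are two standard routes to the Lipschitz property.

The proof in [3], credited there to R.M. Chaney, has three stages. First the tolerance at $x$ is lowered by averaging with an exact subgradient at $x$. The margin so gained, together with a Lipschitz constant of $f$, then permits a move to a sufficiently close point $y$. Finally, distant points are handled by a covering argument.

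The second route is that of J.-B. Hiriart-Urruty [6]. Its textbook form, for globally Lipschitz $f$, is [7, Theorem XI.4.1.3]. It rests on the duality formula

$$\sup_{g\in\partial_\varepsilon f(x)}\langle g,p\rangle=\inf_{t>0}\frac{f(x+tp)-f(x)+\varepsilon}{t}$$

and on the expression of $\Delta$ through support functions. One bounds the nearly optimal $t$ from below and compares the quotients at $x$ and $y$. A general finite $f$ needs a localization as well. A more recent proof by E.A. Nurminski and S. Uryasev [8] concerns only the dependence on $\varepsilon$ at a fixed point.

The proof below uses two known devices. One is the change of base point in (1), as in the transportation formula of [7, Section XI.4.2]. The other is averaging with a point that satisfies a convex inequality strictly. This is Chaney's first stage, and it is also the idea of S.M. Robinson's error bound [9]. Related arguments give the stability of ε-minimizers ([10], [11, Theorem 7.69]). R.S. Burachik, C.A. Sagastizábal and B.F. Svaiter [12] combine transportation and averaging to treat enlargements of monotone operators.

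The simplification here is to let one exact subgradient *at the destination* $y$ do both jobs. It first bounds the error caused by moving from $x$ to $y$, so no Lipschitz constant of $f$ is needed. Averaging with it then removes that error, however large, so $x$ and $y$ need not be close. The proof uses no auxiliary lemma, support function, localization or covering.

**Theorem 1.** *Let $K\subset E$ be nonempty and compact, and let $\varepsilon'>0$. The set $G=\bigcup_{x\in K}\partial_{\varepsilon'}f(x)$ has finite diameter $D$, and for all $x,y\in K$ and $0<\varepsilon\le\varepsilon'$,*

$$\Delta\big(\partial_\varepsilon f(x),\partial_\varepsilon f(y)\big)\ \le\ \frac{D^2\|x-y\|}{\varepsilon+D\|x-y\|}\ \le\ \frac{D^2}{\varepsilon}\,\|x-y\|. \tag{2}$$

**Proof:** Let $m$ bound $|f|$ on the points within distance 1 of $K$. For nonzero $g\in\partial_{\varepsilon'}f(x)$ with $x\in K$, the choice $u=x+g/\|g\|$ in (1) gives $\|g\|\le2m+\varepsilon'$. Hence $D<\infty$.

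Take $g\in\partial_\varepsilon f(x)$ and $h\in\partial f(y)$, and put $\gamma=D\|x-y\|$. Both vectors lie in $G$, so $\|g-h\|\le D$. Adding $f(x)-f(y)\ge\langle h,x-y\rangle$ to (1) gives, for every $u$,

$$f(u)-f(y)\ \ge\ \langle g,u-y\rangle-\varepsilon-\langle g-h,x-y\rangle\ \ge\ \langle g,u-y\rangle-(\varepsilon+\gamma). \tag{3}$$

Average (3) with $f(u)-f(y)\ge\langle h,u-y\rangle$, using the respective weights $\varepsilon/(\varepsilon+\gamma)$ and $\gamma/(\varepsilon+\gamma)$. The error term becomes exactly $\varepsilon$, so

$$g'=\frac{\varepsilon g+\gamma h}{\varepsilon+\gamma}\in\partial_\varepsilon f(y),\qquad \|g-g'\|=\frac{\gamma\,\|g-h\|}{\varepsilon+\gamma}\le\frac{\gamma D}{\varepsilon+\gamma}.$$

Interchanging $x$ and $y$ completes the proof. ∎

This is the main theorem of [3] (Theorem 3 there), with the explicit constant $B_K=D^2$. The constant is independent of $\varepsilon\in(0,\varepsilon']$, and $K$ need not be convex or connected.

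**Remark 1.** The same lines allow the tolerance to vary. Let $0<\alpha,\beta\le\varepsilon'$ and put $\gamma=D\|x-y\|+|\alpha-\beta|$. For $g\in\partial_\alpha f(x)$, the error in (3) is at most $\alpha+D\|x-y\|\le\beta+\gamma$. Hence $(\beta g+\gamma h)/(\beta+\gamma)\in\partial_\beta f(y)$, and by symmetry

$$\Delta\big(\partial_\alpha f(x),\partial_\beta f(y)\big)\le\frac{\gamma D}{\min\{\alpha,\beta\}+\gamma}. \tag{4}$$

**Remark 2.** The bound (4), and with it the first bound in (2), is the best possible in terms of $D$, the tolerances and $\|x-y\|$. Let $D>0$, $r\ge0$ and $0<\beta\le\alpha\le\varepsilon'$, and take $f(u)=D\max\{u,0\}$ on the real line. Letting $u\to\pm\infty$ in (1) forces $0\le g\le D$, and for such $g$ the inequality is tightest at $u=0$. Thus

$$\partial_\varepsilon f(-a)=\big[0,\min\{D,\varepsilon/a\}\big]\qquad(a>0).$$

For $x=-\alpha/D$, $y=x-r$ and $K=\{x,y\}$ we obtain

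$$G=\partial_\alpha f(x)=[0,D],\qquad\partial_\beta f(y)=\Big[0,\frac{\beta D}{\alpha+Dr}\Big].$$

Since $\alpha+Dr=\beta+\gamma$, equality holds in (4).

**Remark 3.** The assumptions on $E$, $f$ and $K$ served only to provide $h$ and to bound $G$. The proof therefore also covers a convex $L$-Lipschitz function on any normed space, with $K$ the whole space. Subgradients then exist by the Hahn–Banach theorem. Letting $u$ go to infinity along rays in (1) gives $\|g\|\le L$ in the dual norm, so $D\le2L$.

## 3. WEIGHTED SUMS ALONG A SLOWLY MOVING SEQUENCE

The applications in [3] also admit short proofs, which we include for completeness. The techniques of this section and the next are standard. The lemma on weighted sums [3, Lemma 1] follows from the convexity of the distance to a convex set.

**Lemma 1.** *Let $Y$ be a multifunction on $X\subset E$ with nonempty convex values in $E$, such that $\Delta(Y(x),Y(y))\le L\|x-y\|$ for $x,y\in X$. Let $x^s\in X$, $g^s\in Y(x^s)$ and*

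$$z^{s+1}=(1-\delta_s)z^s+\delta_sg^s,\qquad s=0,1,\ldots,$$

*where $z^0$ is arbitrary and*

*(i) $0<\delta_s\le1$ and $\sum\delta_s=\infty$;*

*(ii) $\|x^{s+1}-x^s\|/\delta_s\to0$.*

*Then $d_s=\operatorname{dist}(z^s,Y(x^s))\to0$.*

**Proof:** The function $\operatorname{dist}(\cdot,Y(x^s))$ is convex and vanishes at $g^s$. Given $\theta>0$, we therefore have, for all $s$ from some index $N$ on,

$$d_{s+1}\le\operatorname{dist}(z^{s+1},Y(x^s))+L\|x^{s+1}-x^s\|\le(1-\delta_s)d_s+\delta_s\theta.$$

By induction, $d_{s+1}-\theta\le(d_N-\theta)\prod_{i=N}^s(1-\delta_i)$. The product tends to zero by (i). So $\limsup d_s\le\theta$ for every $\theta>0$. ∎

## 4. ALGORITHMS WITH AVERAGED DIRECTIONS

The method studied in [3] for minimizing $f$ on $E$ is

$$x^{s+1}=x^s-\rho_sz^s,\qquad z^{s+1}=(1-\delta_s)z^s+\delta_sg^s,\qquad g^s\in\partial_{\varepsilon_s}f(x^s). \tag{5}$$

Theorem 1 and Lemma 1 reduce its analysis to the classical distance argument for subgradient methods [1]. General treatments of approximate and averaged directions are given by K.C. Kiwiel [13] and by G. d'Antonio and A. Frangioni [14].

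**Theorem 2.** *Suppose that the sequence $\{x^s\}$ in (5) is bounded, and that*

*(i) $\rho_s\ge0$, $\sum\rho_s=\infty$, $0<\delta_s\le1$ and $\rho_s/\delta_s\to0$;*

*(ii) $\varepsilon_s\ge0$ and $\bar\varepsilon=\limsup\varepsilon_s<\infty$.*

*Then some limit point $\bar x$ of $\{x^s\}$ satisfies $f(\bar x)\le\inf f+\bar\varepsilon$. If $\bar\varepsilon=0$, every limit point minimizes $f$.*

**Proof:** By the first assertion of Theorem 1 the vectors $g^s$ are bounded. Hence so are their weighted sums, say $\|z^s\|\le M$. From (i) we get $\rho_s\to0$, $\sum\delta_s=\infty$ and $\|x^{s+1}-x^s\|/\delta_s\to0$.

Fix $\theta>0$ and put $\varepsilon=\bar\varepsilon+\theta/2$. For large $s$ we have $g^s\in\partial_\varepsilon f(x^s)$. The multifunction $\partial_\varepsilon f$ is convex-valued by (1), and Lipschitz on the closure of $\{x^s\}$ by Theorem 1. Lemma 1 therefore gives $d_s=\operatorname{dist}(z^s,\partial_\varepsilon f(x^s))\to0$. By (1), for every $u$,

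$$\langle z^s,x^s-u\rangle\ge f(x^s)-f(u)-\varepsilon-d_s\|x^s-u\|.$$

Let $Q\subset E$ be bounded. For all large $s$ and all $u\in Q$ we have $d_s\|x^s-u\|+\rho_sM^2/2\le\theta/2$. Expanding the square then yields

$$\|x^{s+1}-u\|^2\le\|x^s-u\|^2-2\rho_s\big(f(x^s)-f(u)-\bar\varepsilon-\theta\big). \tag{6}$$

If, for some fixed $u$, we had $f(x^s)\ge f(u)+\bar\varepsilon+2\theta$ for all large $s$, summing (6) would contradict $\sum\rho_s=\infty$. Since $u$ and $\theta$ are arbitrary, $\liminf f(x^s)\le\inf f+\bar\varepsilon$. A convergent subsequence realizing this lower limit gives $\bar x$.

Now let $\bar\varepsilon=0$. The closed set $X^*$ of minimizers contains $\bar x$, so $w_s=\operatorname{dist}(x^s,X^*)$ has lower limit zero. Fix $r>0$. By compactness, there is $\theta>0$ such that $f(x^s)\ge\min f+\theta$ whenever $w_s\ge r$. The points of $X^*$ nearest to the $x^s$ form a bounded set, which we take as $Q$.

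For large $s$, if $w_s\ge r$, then (6) with $u$ nearest to $x^s$ gives $w_{s+1}\le w_s$. If $w_s<r$, then $w_{s+1}\le r+M\rho_s\le2r$. In both cases

$$w_{s+1}\le\max\{w_s,2r\}.$$

Together with $\liminf w_s=0$, this gives $\limsup w_s\le2r$. Hence $w_s\to0$. ∎

The case $\bar\varepsilon=0$ contains Theorems 4 and 5 of [3], and the case of constant $\varepsilon_s$ contains Theorem 6 there.
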